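# Compiling a Bayesian Network in Time Quasi-Polynomial in Its Best Structured Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local structure can make an arithmetic circuit for a Bayesian network much smaller than any jointree, but a compiler must still find the circuit. We show that, for circuits that follow a tree over the network variables, it is enough that a small one exist. Let $r$ be the least width of such a circuit, over all trees and with constants of either sign. It is at most the size of the best zero-compressed jointree. Given only a network with explicit rational tables of total length $\ell$, our randomized algorithm outputs, with high probability, an exact circuit for its polynomial in time $2^{O(\log^2 r)}\,\ell^{O(1)}$. The output may use negative constants and need not follow a tree. The algorithm propagates derivatives of logarithmic order and uses second derivatives to decide which ones to store. We also show that if the covariances across a cut have rank $c$ under generic soft evidence, then the joint distribution has rank at most $2^{13c}$ across that cut.

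## 1. INTRODUCTION

The differential approach of [Darwiche 2003] divides inference in a Bayesian network into two tasks. The network polynomial is first compiled into an arithmetic circuit, and queries are then answered by evaluating and differentiating that circuit. The second task is linear in the circuit size. The cost of the first is usually bounded in terms of treewidth, although much of the appeal of compilation is that circuits can be far smaller than treewidth suggests.

A remark in Section 5.2 of that paper shows the difficulty. One can build the circuit of a jointree and delete the nodes that are always zero, a technique known as *zero-compression* [Jensen and Andersen 1990]. But the unpruned circuit may be too large to build. The jointree must also be chosen before one knows what pruning will do to it. This suggests the question we study: *if some jointree would shrink to a small circuit, can we perform exact inference quickly without building that jointree, or even knowing which one it is?* We ask the same of every circuit that follows a tree, whether it owes its size to zeros, equal parameters or cancellation. Three lines of earlier work bear on the question.

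The first develops compilers that exploit local structure, using logical encodings or decision diagrams [Darwiche 2002; Chavira and Darwiche 2007; Mateescu et al. 2008; Shen et al. 2016]. These take an order or a tree as input, or choose one heuristically, and their guarantees refer to its graph-theoretic width. For propositional formulas, bottom-up compilation can be forced through exponentially large intermediate results even when the final result is tiny [de Colnet and Mengel 2022].

The second refines the notion of width. Fractional hypertree width, for example, bounds the number of feasible instantiations of a cluster in terms of the sizes of the tables [Grohe and Marx 2014]. It does not reflect what the particular entries of those tables imply.

The third reconstructs a small circuit from access to the polynomial. This takes polynomial time for branching programs whose variable order is known [Beimel et al. 2000], while finding the best order is NP-hard [Bhargava et al. 2024]. Reconstruction also presupposes that we can evaluate the polynomial, which is the inference problem itself.

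We answer the question positively. If the best tree has width $r$, we compile the network in time $2^{O(\log^2 r)}\ell^{O(1)}$, where $\ell$ is the length of its explicit rational description. The algorithm is randomized and is told neither the tree nor $r$. The exponent of $\ell$ is an absolute constant. The time is therefore polynomial for $r\le 2^{\sqrt{\log \ell}}$, and quasi-polynomial whenever some zero-compressed jointree has polynomial size, whatever the treewidth. We know of no published compiler with a guarantee of this kind.

The algorithm visits the variables in topological order and keeps derivatives of the current polynomial at one random point. Adding a variable calls for derivatives of higher order than those kept, but small width makes these computable from derivatives of order $O(\log r)$. Keeping all derivatives of that order would cost $\ell^{O(\log r)}$. Our main step removes the dependence of this exponent on $r$: the matrix of second derivatives yields a tree of small clusters, and the derivatives inside those clusters determine all the others.

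Several ingredients have predecessors. That derivatives of logarithmic order span the rest is the *rank concentration* of [Agrawal et al. 2013; Forbes et al. 2014]. Rebuilding a polynomial from an equation among its derivatives is the method of [Guo et al. 2019]. Theorem 3 combines these two ideas. Our tree search follows [Oum and Seymour 2006], with a deterministic version of the sampling idea of [Svitkina and Fleischer 2011]. The nested bases of Section 4 are familiar from cross approximation of tensors [Oseledets and Tyrtyshnikov 2010].

Section 2 defines width and states the main result. Section 3 gives the relations among derivatives, Section 4 uses them to store derivatives compactly, and Section 5 presents the compiler. Section 6 concludes. Proofs are in the appendix.

## 2. THE WIDTH OF A NETWORK POLYNOMIAL

This section defines the quantity against which we measure the compiler.

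### 2.1 Technical preliminaries

The network has variables $X_1,\dots,X_n$, listed in topological order, each with at least two values. Its tables list $m$ rational parameters $\theta_{x|\mathbf p}$, where $\mathbf p$ instantiates the parents of $X$. The whole input has $\ell$ bits. Logarithms are to base 2.

Each value $x$ of each variable has an evidence indicator $\lambda_x$, so there are at most $m$ indicators. We give the parameters their numerical values, so that the network polynomial is

$$f=\sum_{\mathbf x}Pr(\mathbf x)\prod_{x\sim\mathbf x}\lambda_x ,$$

where $\sim$ denotes compatibility. We write $f_i$ for the polynomial of the network on $X_1,\dots,X_i$. Thus $f_0=1$ and $f_n=f$.

A polynomial is *multi-linear* if it has degree at most one in each indicator. For a set $Y$ of indicators, $\partial_Y g$ is the derivative of $g$ taken once with respect to each member of $Y$, and $|Y|$ is its *order*. We identify an instantiation with its set of indicators. The complement of a set $S$ is $\bar S$. Ranks of matrices of polynomials are taken over the field of rational functions.

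### 2.2 Width

For a set $S$ of indicators, let $\operatorname{rank}(g,S)$ be the least $s$ for which $g=\sum_{j=1}^s g_jh_j$, where each $g_j$ involves only $S$ and each $h_j$ only $\bar S$. If $S$ consists of the indicators of some network variables, then $\operatorname{rank}(f,S)$ is the rank of the joint distribution, written as a matrix with those variables indexing the rows.

A *tree over* a set is a rooted binary tree whose leaves are the members of the set. For a node $t$ of a tree over variables or over indicators, $S_t$ denotes the set of indicators below $t$.

**Definition 1.** *The width of a tree for $g$ is $\max_t\operatorname{rank}(g,S_t)$. The width $r$ of a network is the least width for $f$ of a tree over its variables.*

A circuit *respects* a tree over the variables if its non-constant nodes can be assigned to tree nodes as follows.

- The input $\lambda_x$ is assigned to the leaf $X$, and the output to the root.
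- An addition node has the same assignment as its children.
- A multiplication node assigned to $t$ multiplies either a constant and a node assigned to $t$, or two nodes assigned to the two children of $t$.

This is smoothness together with structured decomposability [Pipatsrisawat and Darwiche 2008]. We allow arbitrary real constants and do not require determinism.

**Theorem 1.** *Consider a network of width $r$.*

*(a) Every circuit that computes $f$ and respects a tree has at least $r$ nodes.*

*(b) If each cluster of some jointree has at most $z$ instantiations of positive probability, then $r\le z$.*

*(c) For each $i\ge1$, some tree over the indicators of $f_i$ has width at most $r+1$ for $f_i$.*

Conversely, a tree of width $r$ supports a circuit with at most $r$ basis polynomials at each tree node, and of size polynomial in $r$ and $m$ [Hackbusch and Kühn 2009].

Width can be far below the bound in part (b). Let $V_1,\dots,V_b$ be independent fair bits. Let $G_1$ be another fair bit, and let $G_{j+1}$ be fair if $G_j=1$ and zero otherwise. For $i<j$, let $R_{ij}$ equal $V_i$ if $G_i\ge G_j$, and $V_j$ otherwise. Every table depends on all its parents. Every jointree has a cluster containing all the $V_i$, and so has $z\ge2^b$. Yet $R_{ij}=V_i$ with probability one, and $r=2$.

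We can now state the main result.

**Theorem 2.** *There is a randomized algorithm that takes a Bayesian network with explicit rational tables and has the following property. If the input has length $\ell$ and width $r$, then with probability at least $1-2^{-\ell}$ the algorithm halts in time $2^{O(\log^2 r)}\ell^{O(1)}$ and outputs an arithmetic circuit that computes $f$ exactly. The circuit has rational constants, possibly negative, and no divisions.*

The two passes of [Darwiche 2003] then give the probability of any evidence, and all posterior marginals when that probability is positive. They use a number of arithmetic operations linear in the circuit size.

## 3. RELATIONS AMONG PARTIAL DERIVATIVES

We now give two ways of computing a derivative from other derivatives. Throughout, $g$ is a nonzero multi-linear polynomial with rational coefficients.

### 3.1 Derivatives of high order

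For disjoint sets $Y_1,Y_2$ of indicators, define the matrix

$$D(Y_1,Y_2)=\big[\,\partial_{U\cup V}\,g\,\big]_{U\subseteq Y_1,\ V\subseteq Y_2}.$$

Its *last* row and column are those indexed by $Y_1$ and $Y_2$. They meet in $\partial_{Y_1\cup Y_2}g$, and every other entry has lower order. Let $D'$ be the matrix with its last row and column deleted. We call $(Y_1,Y_2)$ a *good split* of $Y_1\cup Y_2$ if

$$\operatorname{rank}D'\le\min\big(2^{|Y_1|},2^{|Y_2|}\big)-3 .$$

This condition involves only derivatives of lower order.

**Theorem 3.** *(a) Let $(Y_1,Y_2)$ be a good split of $Y$, and let $G$ be a nonsingular submatrix of $D'$ of maximum size. Let $\mathbf b$ be the part of the last row in the columns of $G$, and $\mathbf c$ the part of the last column in the rows of $G$. Then*

$$\partial_Yg=\mathbf b\,G^{-1}\mathbf c. \tag{1}$$

*(b) If some tree over the indicators has width at most $\rho$ for $g$, then every set $Y$ with $|Y|\ge3\log(\rho+3)$ has a good split.*

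Expressions such as (1) are zero when the inverted matrix is empty. Note that we need not know the tree. We can try all splits of $Y$, and any good one gives the right answer.

### 3.2 Second derivatives

Define a symmetric matrix $K$, indexed by indicators, by

$$K_{uv}=g\,\partial_u\partial_vg-\partial_ug\,\partial_vg,$$

and let $c(S)=\operatorname{rank}K[S,\bar S]$.

For a network polynomial, $K$ has a probabilistic meaning. Positive values of the indicators represent soft evidence. For $u\ne v$, the quantity $\lambda_u\lambda_vK_{uv}/g^2$ is the posterior covariance of the events $u$ and $v$. Hence $c(S)$ is the rank of the covariances across the cut under generic soft evidence.

It is known that $c(S)=0$ exactly when $g$ factors across the cut [Shpilka and Volkovich 2010]. The next theorem extends this to every rank.

**Theorem 4.** *For every set $S$ of indicators,*

$$c(S)<\operatorname{rank}(g,S)\le2^{13\,c(S)}.$$

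Thus a class of networks has bounded width exactly when it admits trees with bounded covariance rank. The first inequality is tight for a uniform variable and a copy of it. The second is tight up to the constant 13: if $b$ independent fair bits on one side are copied on the other, then $c(S)=b$ and the rank is $2^b$.

The compiler uses only the first inequality. The last example explains why it cannot simply build a circuit along a tree of small covariance rank, since such a tree may have exponential width. It uses the tree to store derivatives instead.

Fix an order $k\ge2$ and a point $a$ with $g(a)\ne0$. The *table* of a set $Z$ of indicators lists $\partial_Yg(a)$ for all $Y\subseteq Z$ with $|Y|\le k$. Call $A\subseteq S$ and $B\subseteq\bar S$ *pivots* for $S$ if $|A|=|B|=c(S)$ and $K[A,B]$ is nonsingular at $a$. For $u\in S$ and $v\in\bar S$ we then have the identity

$$\partial_u\partial_vg=\frac{\partial_ug\,\partial_vg+K[u,B]\,K[A,B]^{-1}K[A,v]}{g}. \tag{2}$$

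Differentiating it lets us join two tables that overlap in the pivots.

**Theorem 5.** *Let $A,B$ be pivots for $S$, and let $A\subseteq L\subseteq S$ and $B\subseteq R\subseteq\bar S$. The table of $L\cup R$ can be computed from the tables of $L\cup B$ and $A\cup R$ with $(|L|+|R|+2)^{O(k)}$ arithmetic operations.*

## 4. STORING DERIVATIVES ON A TREE

This section shows that a linear number of small tables can stand in for all derivatives of order at most $k$.

### 4.1 Finding a tree

We cannot afford time exponential in the covariance rank, but we can afford to square that rank.

**Theorem 6.** *There is a deterministic polynomial-time algorithm that takes a symmetric rational matrix $M$ and an integer $\rho\ge1$, and does one of two things. It either finds a tree over the indices with $\operatorname{rank}M[S_t,\bar S_t]<10\rho^2$ for every node $t$, or correctly reports that no tree has all these ranks at most $\rho$.*

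We apply this to $M=K(a)$. By Theorem 4, it succeeds whenever some tree has width at most $\rho$ for $g$.

### 4.2 Clusters

The tree gives rise to clusters that play the role of jointree clusters. Each holds low-order derivatives where a jointree cluster would hold a marginal distribution.

**Theorem 7.** *Let $g$ have $N$ indicators. Suppose that we are given $K(a)$ and a tree over the indicators such that each $K[S_t,\bar S_t]$ has rank $c(S_t)\le\tau$ at $a$, where $\tau\ge1$. In polynomial time we can choose a cluster $C_t$ of at most $3\tau$ indicators for each node $t$, with the following property. From the tables of the clusters, any $\partial_Yg(a)$ with $|Y|\le k$ can be computed with $N(\tau+k)^{O(k)}$ arithmetic operations.*

We call the tree, together with its clusters and their tables, a *summary* of $g$ at $a$. For $\tau=O(\rho^2)$ and $k=O(\log\rho)$, a summary contains $N\cdot2^{O(\log^2\rho)}$ numbers.

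## 5. COMPILING ARITHMETIC CIRCUITS

It remains to obtain a summary of the network polynomial without being able to evaluate that polynomial.

### 5.1 Adding one variable

Let $X=X_i$ have parents $\mathbf P$. A derivative of $f_i$ with respect to two indicators of the same variable is zero. Every other derivative is indexed by an instantiation $\mathbf y$. Grouping the terms of $\partial_{\mathbf y}f_i$ by their instantiation of the family $X\mathbf P$ gives

$$\partial_{\mathbf y}f_i=\sum_{x\mathbf p\sim\mathbf y}\theta_{x|\mathbf p}\Big(\prod_{v\in x\mathbf p\setminus\mathbf y}\lambda_v\Big)\,\partial_{(\mathbf y\cup\mathbf p)-X}\,f_{i-1}, \tag{3}$$

where $-X$ deletes the value of $X$, if present. The order on the right can exceed the order on the left by $|\mathbf P|\le\log m$. Theorem 3 removes this excess.

### 5.2 The algorithm

For $\rho=2,4,8,\dots$, perform the following steps until they succeed.

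1. Set $k=\lceil3\log(\rho+3)\rceil$. Draw a point $a$ whose coordinates are independent random positive integers with polynomially many bits in $\rho$ and $\ell$.
2. For $i=1,\dots,n$, compute $K(a)$ for $f_i$, find a tree by Theorem 6, and fill in the tables of Theorem 7. This gives a summary of $f_i$. Obtain each derivative needed here from Equation 3.
3. When Equation 3 asks for $\partial_Zf_{i-1}(a)$, compute the derivatives for all subsets of $Z$, in order of size. Use the summary of $f_{i-1}$ for subsets of size at most $k$. For larger subsets, search for a good split and use Equation 1. All ranks are evaluated at $a$, and the derivatives of $f_0=1$ are known.
4. Abandon the current $\rho$ if Theorem 6 finds no tree or some set has no good split.
5. Otherwise the summary of $f_n$ contains $f(a)$. Record the arithmetic that produced this number, replace $a$ by the indicators, and eliminate the divisions.

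Step 5 turns one evaluation into a circuit for all evidence. The point $a$ serves to choose trees, splits and pivots, but the equations applied after these choices are identities of rational functions.

### 5.3 The scope of the guarantee

The normalization of the tables is essential. It is the reason that every $f_i$ inherits the small width of $f$. For an unnormalized product of tables, the analogue of Theorem 2 would imply NP = RP. Indeed, the clauses of a 3-CNF with at most one model define a polynomial of width at most one, and deciding the satisfiability of such formulas is NP-hard under randomized reductions [Valiant and Vazirani 1986].

The guarantee complements the jointree bound. For Boolean variables and treewidth $w$, Theorem 1(b) alone gives only $2^{O(w^2)}\ell^{O(1)}$, so one would run the two methods side by side. We make no comparison with circuits that respect no tree. The output is valid for the given parameter values, and we make no claim about its rounding errors in floating-point arithmetic.

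## 6. CONCLUSION

We have shown that a Bayesian network with explicit rational tables can be compiled, by a randomized algorithm, in time polynomial in its length and quasi-polynomial in its width. In particular, one can compete with the best zero-compressed jointree without finding it. Derivatives, which serve in the differential approach to answer queries once a circuit is available, can also be used to construct the circuit.

Three questions remain open: whether the dependence on $r$ can be made polynomial, whether a similar guarantee holds against circuits that respect no tree, and whether the constant 13 in Theorem 4 can be replaced by 1.

## REFERENCES

Agrawal, M., Saha, C., and Saxena, N. 2013. Quasi-polynomial hitting-set for set-depth-Δ formulas. In *Proc. STOC*.

Bedford, E. and Kalka, M. 1977. Foliations and complex Monge–Ampère equations. *Communications on Pure and Applied Mathematics 30*.

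Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. 2000. Learning functions represented as multiplicity automata. *Journal of the ACM 47*.

Bhargava, V., Dutta, P., Ghosh, S., and Tengse, A. 2024. The complexity of order-finding for ROABPs. arXiv:2411.18981.

Chavira, M. and Darwiche, A. 2007. Compiling Bayesian networks using variable elimination. In *Proc. IJCAI*.

Darwiche, A. 2002. A logical approach to factoring belief networks. In *Proc. KR*.

Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *Journal of the ACM 50*.

de Colnet, A. and Mengel, S. 2022. Lower bounds on intermediate results in bottom-up knowledge compilation. In *Proc. AAAI*.

Forbes, M., Saptharishi, R., and Shpilka, A. 2014. Hitting sets for multilinear read-once algebraic branching programs, in any order. In *Proc. STOC*.

Gessel, I. 1987. A combinatorial proof of the multivariable Lagrange inversion formula. *Journal of Combinatorial Theory A 45*.

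Good, I. J. 1960. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philosophical Society 56*.

Grohe, M. and Marx, D. 2014. Constraint solving via fractional edge covers. *ACM Transactions on Algorithms 11*.

Grötschel, M., Lovász, L., and Schrijver, A. 1981. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica 1*.

Guo, Z., Kumar, M., Saptharishi, R., and Solomon, N. 2019. Derandomization from algebraic hardness. arXiv:1905.00091.

Hackbusch, W. and Kühn, S. 2009. A new scheme for the tensor representation. *Journal of Fourier Analysis and Applications 15*.

Jensen, F. and Andersen, S. K. 1990. Approximations in Bayesian belief universes for knowledge based systems. In *Proc. UAI*.

Mateescu, R., Dechter, R., and Marinescu, R. 2008. AND/OR multi-valued decision diagrams (AOMDDs) for graphical models. *Journal of Artificial Intelligence Research 33*.

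Oseledets, I. and Tyrtyshnikov, E. 2010. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications 432*.

Oum, S. and Seymour, P. 2006. Approximating clique-width and branch-width. *Journal of Combinatorial Theory B 96*.

Pipatsrisawat, K. and Darwiche, A. 2008. New compilation languages based on structured decomposability. In *Proc. AAAI*.

Schwartz, J. T. 1980. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM 27*.

Shen, Y., Choi, A., and Darwiche, A. 2016. Tractable operations for arithmetic circuits of probabilistic models. In *Proc. NIPS*.

Shpilka, A. and Volkovich, I. 2010. On the relation between polynomial identity testing and finding variable disjoint factors. In *Proc. ICALP*.

Strassen, V. 1973. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik 264*.

Svitkina, Z. and Fleischer, L. 2011. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing 40*.

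Valiant, L. and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science 47*.

## APPENDIX

## A. PROOFS OF THEOREMS

We use three facts. Theorem 2 is proved last, as it depends on the others.

**Fact 1.** *For any set $W$ of at least two leaves of a binary tree, some node has between $|W|/3$ and $2|W|/3$ members of $W$ below it.*

Descend from the root, always to the child with more members of $W$. Stop at the first node with at most $2|W|/3$ of them.

**Fact 2.** *If $Y_1\subseteq S$ and $Y_2\subseteq\bar S$, then $\operatorname{rank}D(Y_1,Y_2)\le\operatorname{rank}(g,S)$. Moreover, $D(S,\bar S)$ has rank exactly $\operatorname{rank}(g,S)$ at every point.*

Each product $g_jh_j$ contributes a matrix of rank at most one. At a point $a$, the matrix $D(S,\bar S)$ is the coefficient matrix of $g$ translated by $a$, and translation preserves $\operatorname{rank}(g,S)$.

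**Fact 3.** *If the rows of $D(Y_1,Y_2)$ are linearly dependent, then the last row is a combination of the others. The same holds for columns.*

Let $D_U$ be row $U$, and let $E_U$ be that row with all indicators in $Y_1$ set to zero. By multi-linearity,

$$E_U=\sum_{U\subseteq U'\subseteq Y_1}\Big(\prod_{v\in U'\setminus U}(-\lambda_v)\Big)D_{U'} .$$

This transformation is invertible, so the rows $E_U$ are dependent. Their entries do not involve $Y_1$. Hence there is a relation $\sum_U\gamma_UE_U=0$ whose coefficients are not all zero and do not involve $Y_1$. Rewritten in terms of the rows $D_U$, it gives the last row the coefficient $\sum_U\gamma_U\prod_{v\in Y_1\setminus U}(-\lambda_v)$. This is nonzero because the monomials are distinct.

### Proof of Theorem 1

*(a)* Fix a tree node $t$. By induction up the circuit, each node assigned to $t$ or to an ancestor of $t$ is a linear combination of the nodes assigned to $t$, with coefficients that are polynomials in $\bar S_t$. Hence $\operatorname{rank}(f,S_t)$ is at most the number of nodes assigned to $t$.

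*(b)* Attach each variable as a new leaf to a cluster containing it, duplicating clusters to keep all degrees at most three. Delete branches that carry no variable, root the tree, and contract nodes with one child. Each resulting cut comes from an edge incident with some cluster $\mathbf C$.

Given an instantiation $\mathbf c$ of positive probability, the two sides of the cut are independent: the variables in $\mathbf C$ are constant, and $\mathbf C$ separates the others. Summing over $\mathbf c$ writes the joint distribution as at most $z$ matrices of rank one.

*(c)* Take a tree of width $r$, and replace each leaf $X$ by any tree over the indicators of $X$. The polynomials $\partial_xf$, for values $x$ of $X$, span a space of dimension at most $r$. For a set $S$ of indicators of $X$, we have $f=\sum_{x\in S}\lambda_x\partial_xf+h$, where $h$ does not involve $S$. Hence each new cut has rank at most $r+1$.

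Since the tables are normalized, $f_i$ results from $f$ by setting all indicators of later variables to 1. Substitution does not increase the rank of any cut. It remains to delete the corresponding leaves. □

### Proof of Theorem 3

*(a)* We have $\operatorname{rank}D\le\operatorname{rank}D'+2$, which is less than both dimensions of $D$. By Fact 3, the last row and the last column are combinations of the others. Hence $\operatorname{rank}D=\operatorname{rank}D'$. The matrix obtained by bordering $G$ with the last row and column is therefore singular, which is Equation 1.

*(b)* By Fact 1, some cut of the tree splits $Y$ into two parts, each of size at least $\log(\rho+3)$. By Fact 2, this split has $\operatorname{rank}D'\le\rho$, so it is good. □

### Proof of Theorem 4

Write $c=c(S)$ and $r_0=\operatorname{rank}(g,S)$. Consider the submatrix of $D(S,\bar S)$ whose rows and columns are indexed by sets of size at most one. The Schur complement of its entry $g$ is $K[S,\bar S]/g$. The submatrix thus has rank $c+1$, and $c<r_0$ by Fact 2.

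For the second inequality, let $x$ and $y$ denote the vectors of indicators in $S$ and $\bar S$. Locally, the matrix $H=K[S,\bar S]/g^2$ is the mixed Hessian of $\varphi=\ln|g|$. If $c=0$, then $\varphi$ is locally a function of $x$ plus a function of $y$, and $r_0=1$. Assume $c\ge1$.

*Step 1: low orders suffice.* Let $k=\lfloor\log r_0\rfloor$. If $U\subseteq S$ has $|U|>k$, the rows of $D(U,\bar S)$ are dependent. By Fact 3, row $U$ of $D(S,\bar S)$ is then a combination of rows indexed by proper subsets of $U$. The same holds for columns. So the block of $D(S,\bar S)$ indexed by sets of size at most $k$ has rank $r_0$.

Choose a real point at which this block has rank $r_0$, $g\ne0$, and some $c\times c$ matrix $H[A,B]$ is nonsingular. Translate this point to the origin and work near it. Let $\xi$ denote a value of $x$ that is zero outside $A$, and $\eta$ a value of $y$ that is zero outside $B$.

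*Step 2: a local factorization.* By the implicit function theorem, the equations

$$\nabla_B\varphi(\xi,\eta)=\nabla_B\varphi(x,\eta),\qquad\nabla_A\varphi(\xi,\eta)=\nabla_A\varphi(\xi,y)$$

can be solved analytically as $\xi=\alpha(x,\eta)$ and $\eta=\beta(y,\xi)$, respectively. Here $\alpha(0,\eta)=0$ and $\beta(0,\xi)=0$. For small $(x,y)$ the two equations therefore have a unique small common solution. We claim that it satisfies

$$g(x,y)=\frac{g(x,\eta)\,g(\xi,y)}{g(\xi,\eta)}. \tag{4}$$

The argument is an instance of the foliation associated with a Hessian of constant rank [Bedford and Kalka 1977].

Fix the solution $(\xi,\eta)$. Scale the coordinates of $x$ outside $A$ by $s\in[0,1]$, and solve for the coordinates in $A$ so that $\nabla_B\varphi(\cdot,\eta)$ stays constant. This gives an analytic curve $x(s)$ from $\xi$ to $x$. Define $y(t)$ from $\eta$ to $y$ in the same way. At the point $(x(s),y(t))$, put $V=H^{\mathsf T}\dot x$ and $W=H\dot y$.

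At $t=0$, the coordinates of $V$ in $B$ vanish by construction. The columns $B$ span the columns of $H$, so $V(s,0)=0$. Similarly $W(0,t)=0$. By the symmetry of third derivatives,

$$\partial_tV_v=\dot x^{\mathsf T}(\partial_vH)\,\dot y,\qquad\partial_sW_u=\dot x^{\mathsf T}(\partial_uH)\,\dot y .$$

Differentiating $H=H[S,B]\,H[A,B]^{-1}H[A,\bar S]$ shows that each first partial derivative of $H$ has the form $M_1H+HM_2$, with $M_1,M_2$ analytic. Hence $\partial_tV$ and $\partial_sW$ are linear in $(V,W)$, with analytic coefficients. Given the boundary values, induction on total degree shows that all Taylor coefficients of $V$ and $W$ at $(0,0)$ vanish. So $V=W=0$, and

$$\partial_s\partial_t\,\varphi(x(s),y(t))=\dot x^{\mathsf T}H\dot y=0.$$

Integrating over the unit square gives Equation 4.

*Step 3: separating $x$ from $y$.* Put $P(x,\eta)=g(x,\eta)/g(\alpha(x,\eta),\eta)$ and $Q(y,\xi)=g(\xi,y)$. Then $g(x,y)=PQ$ at the common solution.

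We use the Lagrange–Good formula [Good 1960; Gessel 1987] in the following form. Let $\Gamma(z)$ be a vector of power series in $z$ and some parameters, which vanishes when the parameters are zero. Then the solution $z^*$ of $z=\Gamma(z)$ satisfies, for every power series $F$,

$$F(z^*)=\sum_{\kappa}[z^\kappa]\Big(F(z)\,\det(I-\Gamma'(z))\,\Gamma(z)^\kappa\Big).$$

Here $\kappa$ ranges over multi-indices and $[z^\kappa]$ extracts a coefficient.

Take $z=(\xi,\eta)$, $\Gamma=(\alpha,\beta)$ and $F=PQ$, with parameters $x,y$. The determinant is $\det(I-\alpha_\eta\beta_\xi)$, where subscripts denote Jacobians. Expanding it by the Cauchy–Binet formula gives

$$g(x,y)=\sum_{J,J',\mu,\nu}(-1)^{|J|}\;[\eta^\nu]\big(P\,\alpha^\mu\det\alpha_\eta[J,J']\big)\cdot[\xi^\mu]\big(Q\,\beta^\nu\det\beta_\xi[J',J]\big),$$

where $J\subseteq A$ and $J'\subseteq B$ have equal size. The first factor depends only on $x$ and vanishes to order at least $|\mu|$. The second depends only on $y$ and vanishes to order at least $|\nu|$.

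*Step 4: counting.* Only terms with $|\mu|,|\nu|\le k$ contribute to the block of Step 1, and each contributes rank at most one. There are at most $4^c$ pairs $(J,J')$. The binomial theorem gives $\binom{c+k}{k}\le16^c(16/15)^k$. Hence

$$r_0\le4^c\binom{c+k}{k}^2\le2^{10c}(16/15)^{2k}\le2^{10c}\,r_0^{1/5},$$

and $r_0\le2^{13c}$. □

### Proof of Theorem 5

Since $K[S,\bar S]$ has rank $|A|$, we have $K_{uv}=K[u,B]K[A,B]^{-1}K[A,v]$. This is Equation 2.

We compute $\partial_Zg(a)$ for all $Z\subseteq L\cup R$ with $|Z|\le k$, in increasing order of $|Z\setminus(A\cup B)|$. If $Z$ misses $L\setminus A$ or $R\setminus B$, the value is in one of the given tables. Otherwise choose $u\in Z\cap(L\setminus A)$ and $v\in Z\cap(R\setminus B)$. Put $Z'=Z\setminus\{u,v\}$ and apply $\partial_{Z'}$ to Equation 2.

The right side then involves only derivatives $\partial_{Z''}\partial_Eg$. Here $Z''\subseteq Z'$, and $E$ consists of at most two members of $A\cup B\cup\{u,v\}$, including at most one of $u,v$. Such a derivative is zero if $Z''$ meets $E$. Otherwise it has order at most $k$, and $Z''\cup E$ has fewer members outside $A\cup B$ than $Z$ has. Its value is therefore known.

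To evaluate the right side, substitute $a_j+\varepsilon_j$ for each indicator $j\in Z'$, and compute modulo all $\varepsilon_j^2$. The required value is the coefficient of $\prod_{j\in Z'}\varepsilon_j$. The ring has dimension at most $2^k$. The inverses of $g$ and $K[A,B]$ are obtained from their inverses at $a$ by geometric series of at most $k$ terms. This takes $2^{O(k)}(|A|+1)^{O(1)}$ operations for each of at most $(|L|+|R|+1)^k$ sets. □

### Proof of Theorem 6

In this proof, $c(S)=\operatorname{rank}M[S,\bar S]$. This function is symmetric and submodular [Oum and Seymour 2006], and a submodular function can be minimized in polynomial time [Grötschel et al. 1981].

Let $\tau$ be the power of two with $5\rho^2\le\tau<10\rho^2$. Starting with the set of all indices, we repeatedly split a set $S$ with $|S|\ge2$ and $c(S)\le\tau$ into two nonempty parts that satisfy the same rank bound.

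If $c(S)<\tau$, split off one element. This raises the rank by at most one.

If $c(S)=\tau$, let $W\subseteq\bar S$ index a column basis of $M[S,\bar S]$. Index the columns of the Sylvester–Hadamard matrix of order $\tau$ by $W$. For each nonconstant row $h$, put $h(Z)=\sum_{v\in W\cap Z}h_v$. The entries of $h$ are $\pm1$ and sum to zero, so

$$h(\bar Z)=-h(Z),\qquad|h(Z)|\le\min(|W\cap Z|,|W\setminus Z|).$$

For each such row, minimize the submodular function $c(Z)-h(Z)$ over all sets $Z$ of indices.

Suppose that some $Z$ has $c(Z)<h(Z)$. The columns in $W$ are independent on the rows $S$, so $c(S\cup Z)\ge|W\setminus Z|>c(Z)$. By submodularity,

$$c(S\cap Z)\le c(S)+c(Z)-c(S\cup Z)<c(S).$$

The same argument for $\bar Z$ gives $c(S\setminus Z)<c(S)$. Neither part equals $S$, so both are nonempty, and we use this split.

If no such $Z$ is found, we report that no tree has all ranks at most $\rho$. To justify this, suppose that such a tree exists. By Fact 1 it has a cut $Z$ with $c(Z)\le\rho$ and $j=|W\cap Z|\in[\tau/3,2\tau/3]$. By orthogonality, the sum of $h(Z)^2$ over the nonconstant rows is $\tau j-j^2\ge2\tau^2/9$. Some row thus has $h(Z)^2>2\tau/9>\rho^2$. Then $Z$ or $\bar Z$ gives a negative value, and the search would have succeeded. □

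### Proof of Theorem 7

*Choosing pivots.* All ranks in this part are evaluated at $a$. For each node $t$ we choose a row basis $A_t$ and a column basis $B_t$ of $K[S_t,\bar S_t]$. Any such pair forms pivots for $S_t$. Write $1,2$ for the children of an internal node $t$.

Choose the sets $A_t$ from the leaves up. The rows $A_1\cup A_2$ span the rows of $K[S_t,\bar S_t]$, so we can take $A_t\subseteq A_1\cup A_2$.

Choose the sets $B_t$ from the root down, where the root has empty pivots. On the rows $S_1$, the columns in $S_2$ are spanned by the columns $A_2$, because $K$ is symmetric. The columns in $\bar S_t$ are spanned by the columns $B_t$. So we can take $B_1\subseteq A_2\cup B_t$, and likewise $B_2\subseteq A_1\cup B_t$.

The clusters are $C_t=A_1\cup A_2\cup B_t$ for an internal node and $C_t=S_t\cup B_t$ for a leaf. Each has at most $3\tau$ members.

*Answering a query.* Given $Y$, let $Y_t=Y\cap S_t$. We compute the table of $Q_t=Y_t\cup A_t\cup B_t$ from the leaves up. At a leaf, $Q_t\subseteq C_t$. At an internal node we apply Theorem 5 twice.

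- For the cut $S_1$, take $L=Y_1\cup A_1$ and $R=A_2\cup B_t$. The required tables are those of $Q_1$ and $C_t$. We obtain the table of $Y_1\cup C_t$.
- For the cut $S_2$, take $L=Y_2\cup A_2$ and $R=Y_1\cup A_1\cup B_t$. The required tables are those of $Q_2$ and $Y_1\cup C_t$. We obtain the table of $Y_t\cup C_t$, a set that contains $Q_t$.

At the root, $Q_t=Y$. Every set used has at most $3\tau+k$ members, which gives the stated cost. □

### Proof of Theorem 2

Fix a round with $\rho=2^j$, and put $q=k+\lfloor\log m\rfloor$. Then $2^q$ is polynomial in $\rho$ and $m$.

*The random point.* For each $f_i$, consider all minors of $K$ and of the matrices $D(Y_1,Y_2)$ with $|Y_1\cup Y_2|\le q$. Call $a$ *generic* if every such minor that is a nonzero polynomial is nonzero at $a$.

There are at most $(n+1)(4^m+3^m2^{2^{q+1}})$ of these minors, and their degrees are polynomial in $\rho$ and $m$. A nonzero polynomial of degree $d$ vanishes at a uniformly random point of a grid with side $s$ with probability at most $d/s$ [Schwartz 1980]. Coordinates with polynomially many bits in $\rho$ and $\ell$ therefore make $a$ generic except with probability $2^{-\ell-j}$.

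With probability at least $1-2^{-\ell}$, the points of all rounds are generic. Assume that this is so. Note also that $f_i(a)>0$, since $a$ is positive.

*Correctness and termination.* Every rank evaluated at $a$ equals the corresponding rank over the rational functions. Hence each use of Equations 1 and 2 is a use of a valid identity, whatever the value of $\rho$. By Equation 3 and induction on $i$, all summaries computed are correct.

If $\rho\ge r+1$, Theorem 1(c) gives each $f_i$ a tree of width at most $\rho$. By Theorems 4 and 6 the tree search succeeds. By Theorem 3(b), every set of more than $k$ indicators has a good split. The algorithm thus stops with $\rho<2(r+1)$.

*Cost.* Let $\tau=10\rho^2$. A summary, including the computation of $K(a)$, requires $O(m^2+m(3\tau+1)^k)$ derivatives of $f_i$. Each requires at most $m$ derivatives of $f_{i-1}$, of order at most $q$. Each of these requires the derivatives for at most $2^q$ subsets.

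A subset of size at most $k$ costs $m(\tau+k)^{O(k)}$ operations by Theorem 7. A larger one costs $2^{O(q)}$ operations, for trying all splits and applying Equation 1. Summaries are stored, so costs add over $i$. The total for the round is $2^{O(\log^2\rho)}m^{O(1)}$ arithmetic operations, in addition to the polynomial-time searches for trees and pivots.

Every value passed from one application of an equation to the next is a true derivative of some $f_i$ at $a$. In lowest terms, it has length polynomial in $\rho$ and $\ell$. Within one application we perform only Gaussian elimination and $O(k)$ successive matrix products, followed in Equation 3 by sums of products of such values with parameters and coordinates of $a$. So intermediate numbers also have polynomial length, and the bound holds for bit operations with $\ell$ in place of $m$.

*The circuit.* Fix the trees, splits, pivots and elimination orders chosen in the successful round. The arithmetic that evaluates Equations 1–3 is then a straight-line program. With the indicators in place of $a$, it computes $f$ as a rational function, and every divisor is nonzero at $a$.

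We eliminate the divisions as in [Strassen 1973]. Represent each intermediate value by the homogeneous components, of degree at most $n$, of its Taylor series in $\lambda-a$. Each operation becomes $O(n^2)$ additions and multiplications. A division needs only the reciprocal of the divisor at $a$, which is a known rational constant. Since $f$ has degree $n$, the components of the output sum to $f$ exactly.

Summing the cost over all rounds gives the time bound $2^{O(\log^2r)}\ell^{O(1)}$. □
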